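# Join Me, Neighbor! The Global Distortion of Neighbor Joining on Hyperbolic Data

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to learn a hyperbolic representation is to fit a tree to the data and then embed the tree. Neighbor joining (NJ) is among the most accurate tree fitters in experiments, yet it has had no distortion bound. We determine its worst case. If a metric on $n$ points is within $\varepsilon$ of a tree metric, then NJ has additive error $O(\varepsilon n)$. This order is attained by points of the hyperbolic plane, even on average over pairs and even after the edge weights are refitted. We then show that Gascuel's variant UNJ, which weights clusters by their size, is exponentially better. Its worst-case maximum error is $\Theta(\varepsilon\log n)$, and its root mean square error is $O(\varepsilon)$. The upper bounds assume nothing about edge lengths. They follow from one structural fact: however many wrong joins have been made, the next pair to be joined behaves like a pair of sibling leaves up to $O(\varepsilon)$.

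## 1 Introduction

Hierarchical data are often represented in hyperbolic space. Sonthalia and Gilbert [13] proposed learning a tree first and obtaining coordinates afterwards from Sarkar's construction [12]. The quality of the representation then depends on the distortion of the tree. Their experiments single out two algorithms that are exact on tree metrics: their own TreeRep, and NJ [11, 14]. TreeRep is much faster. NJ has the smaller average distortion on five of the six graphs on which both finished, and it also does well on samples from hyperbolic space. This suggests a question. Does hyperbolicity of the data force NJ to have low distortion?

The existing theory of NJ concerns the recovery of edges. Suppose the input is within $\varepsilon$ of a tree metric. Atteson [2] proved that NJ finds the tree if every edge is longer than $2\varepsilon$. Mihaescu, Levy and Pachter [10] proved that it finds each edge longer than $4\varepsilon$. Neither result controls a long path made of short edges, and trees that approximate hyperbolic data can consist of such paths. The absence of a distortion guarantee for NJ is noted in [15] and [8]. Guarantees are known for algorithms of a different kind, which fix a root. These include Gromov's construction [6] and the 3-approximations for maximum error in [1, 7].

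In this paper, we show that the answer is no for NJ and yes for its variant UNJ [4], which selects pairs by the same criterion. The worst-case errors are as follows.

| | Maximum error | Root mean square error |
|---|---|---|
| NJ | $\Theta(\varepsilon n)$ | $\Theta(\varepsilon n)$ |
| UNJ | $\Theta(\varepsilon\log n)$ | $O(\varepsilon)$ |

Section 2 defines the algorithms. Section 3 states the upper bounds and explains the geometry behind them. Section 4 gives matching examples in the hyperbolic plane. The proofs are in Appendix A.

## 2 Preliminaries

**Problem 1.** Given a metric $d$ that is close to a tree metric, bound $|d-d_T|$, where $T$ is the tree returned by neighbor joining.

**Tree-like Metrics.** Throughout, $d$ is a metric on a set $X$ of $n\ge4$ points.

**Definition 1.** The Gromov product is $(x,y)_v=\frac12(d(v,x)+d(v,y)-d(x,y))$. A metric is $\delta$-hyperbolic if $(x,y)_v\ge\min\{(x,z)_v,(y,z)_v\}-\delta$ for all $v,x,y,z$.

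In a tree, $(x,y)_v$ is the length shared by the paths from $v$ to $x$ and from $v$ to $y$.

**Definition 2.** For $\varepsilon>0$, the metric $d$ is *$\varepsilon$-additive* if there is a tree $T_0$ with leaf set $X$ and nonnegative edge lengths whose path metric $t$ satisfies $\|d-t\|_\infty\le\varepsilon$.

By inserting edges of length zero, we assume that the interior vertices of $T_0$ have degree three. Gromov [6] showed that every $\delta$-hyperbolic metric on $n$ points is $(2\delta\log_2n)$-additive.

**Joining Algorithms.** We use the following general scheme, due to Gascuel [4].

> **Algorithm 1.** Start with singleton clusters and $D=d$. While the number $m$ of clusters is at least four, do the following.
>
> 1. Choose $A\ne B$ minimizing $(m-2)D(A,B)-\sum_{C\ne A}D(A,C)-\sum_{C\ne B}D(B,C)$.
> 2. Choose $\lambda\in[0,1]$ and a probability vector $\nu$ on the other clusters.
> 3. Attach $A,B$ to a new node $U=A\cup B$, with weights determined by
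> $$w_A+w_B=D(A,B),\qquad w_A-w_B=\sum_C\nu_C\,(D(A,C)-D(B,C)).$$
> 4. Replace $A,B$ by $U$, with $D(U,C)=\lambda(D(A,C)-w_A)+(1-\lambda)(D(B,C)-w_B)$.
>
> Attach the last three clusters to a Steiner node, with the weights that reproduce $D$.

NJ takes $\lambda=1/2$ and $\nu$ uniform. UNJ takes $\lambda=|A|/|U|$ and $\nu_C\propto|C|$. BIONJ [5] is another instance. Ties are broken arbitrarily. Weights may be negative, and $d_T$ denotes their sum along a path.

**Clusters as Measures.** Give each singleton its point mass, and put $\mu_U=\lambda\mu_A+(1-\lambda)\mu_B$. Write $x_C$ for a random point with law $\mu_C$, drawn independently for distinct clusters. By induction, $D(C,C')$ equals $\mathbb E\,d(x_C,x_{C'})$ up to a constant attached to $C$ and a constant attached to $C'$.

**Definition 3.** For a symmetric function $s$ on pairs of present clusters, the *score* is
$$G[s](A,B)=s(A,B)-\frac{\sigma(A)+\sigma(B)}{m-2},\qquad \sigma(A)=\sum_{C\ne A}s(A,C).$$

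If $D(C,C')=h_C+h_{C'}-2s(C,C')$, then the quantity in line 1 equals $-2\sum_Ch_C-2(m-2)G[s](A,B)$. Thus the algorithm maximizes the score, and differences of scores do not depend on the choice of $h$.

## 3 Distortion of Joining Algorithms

Our answer to Problem 1 is the following.

**Theorem 1.** *There is an absolute constant $K$ such that the following hold for every $\varepsilon$-additive metric on $n$ points.*

1. *Every instance of Algorithm 1 satisfies $\|d-d_T\|_\infty\le K\varepsilon n$.*
2. *UNJ satisfies $\|d-d_T\|_\infty\le K\varepsilon\log n$.*
3. *UNJ satisfies $\binom n2^{-1}\sum_{\{x,y\}}(d(x,y)-d_T(x,y))^2\le K^2\varepsilon^2$.*

**Remark 1.** We do not compute $K$. The value that the proof would give is far too large to be a numerical certificate.

The proof rests on three ideas. The first is that every join takes place near some point of $T_0$. For $v\in T_0$, define the *overlap* $s_v(C,C')=\mathbb E\,(x_C,x_{C'})_v$, with Gromov products taken in $T_0$.

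**Lemma 1.** *There is an absolute constant $K_0$ with the following property. Whenever Algorithm 1 joins $A$ and $B$, there is $v\in T_0$ such that $s_v(A,C),s_v(B,C)\le K_0\varepsilon$ for all other present clusters $C$.*

A bound that worsens with each join would be of little use here. The content of Lemma 1 is that $K_0$ does not depend on the number of earlier joins.

The second idea is that Lemma 1 is essentially one dimensional. When a cluster first crosses a vertex of $T_0$, one of the three branches there already has small overlaps. We may therefore project the whole history of a join onto a single path.

**Definition 4.** A *line process with slack $\eta>0$* starts with finitely many point masses on $\mathbb R$. At each step there are $m\ge4$ measures, and two of them are replaced by a convex combination. Either these two are equal point masses, or their score $G[s_v]$ is within $\eta$ of the maximum. Overlaps are computed in $\mathbb R$, and the condition does not depend on $v$.

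**Lemma 2.** *There is an absolute constant $K_1$ such that, for each join $(A,B)$ of a line process with slack $\eta$, some $v$ satisfies $s_v(A,C),s_v(B,C)\le K_1\eta$ for all other present $C$.*

If most clusters lie on one side of $v$, the score favors joins far out on the other side. The difficult case is an almost even split, because joins can then occur anywhere along a long interval. We show that an even split heavily penalizes any pair that is spread out around $v$.

The third idea is that a join passes error to a cluster in proportion to the weight of its partner. Let $e(C,C')=D(C,C')-d_T(C,C')$.

**Lemma 3.** *At each join, $e(A,B)=0$. For every other present $C$,*
$$e(A,C)=e(U,C)+(1-\lambda)\xi_C,\qquad e(B,C)=e(U,C)-\lambda\xi_C,$$
*where $\sum_C\nu_C\xi_C=0$ and $|\xi_C|\le4(K_0+1)\varepsilon$.*

In NJ, a point can pay the factor $1/2$ at linearly many joins. In UNJ, the factors paid by a point sum to at most $\ln n$.

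**Negative Weights.** To embed the tree in hyperbolic space we need nonnegative weights. These can be arranged at constant factor cost in the maximum error.

**Proposition 1.** *If $\|d_T-t\|_\infty\le\eta$, then in linear time, and without knowing $t$, we can give $T$ nonnegative weights while changing each distance by at most $6\eta$.*

**General $\delta$-Hyperbolic Metrics.** Combining these results with Gromov's theorem and the four-point condition gives the following.

**Corollary 1.** *On a $\delta$-hyperbolic metric, UNJ followed by Proposition 1 returns a tree metric with additive distortion $O(\delta\log^2n)$. On an $\varepsilon$-additive metric, UNJ correctly resolves every quartet whose middle path in $T_0$ is longer than $K'\varepsilon\log n$, for an absolute constant $K'$.*

The second statement holds however short the edges of that path are. We do not know whether the first can be improved to Gromov's $O(\delta\log n)$.

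## 4 Examples

We now show that the orders in Theorem 1 are attained on hyperbolic data.

**Theorem 2.** *There is $\kappa>0$ such that, for all large $n$, each of the following holds on some $2$-additive set of $n$ points in $\mathbb H^2$.*

1. *Every real weighting of the tree returned by NJ has mean absolute error at least $\kappa n$.*
2. *Every real weighting of the tree returned by UNJ has maximum error at least $\kappa\log n$.*

**Points on the Hyperbolic Plane.** We place points near the ideal boundary of the upper half-plane, at horizontal positions $\pm(5/3)^i$, together with a large distant group. A good tree hangs both sequences from a single path. NJ builds one path for the positive points and another for the negative points. UNJ makes the same mistake when the $i$th point has about $2^i$ copies, which leaves room for only logarithmically many positions.

**Improving Distortion.** A least squares refit of the weights is suggested in [13] as a way to lower the distortion of a learned tree. Theorem 2 allows all weightings, so no refit repairs NJ.

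**TreeRep.** For comparison, TreeRep has no bound in terms of $\varepsilon$ and $n$. Take five points $x,y,z,w,w'$ at mutual distance $2L$, except that $d(w,x)=d(w',y)=2L-1$ and $d(w,w')=1$. This metric is $1$-additive. With probability $1/10$ the first pivots are $x,y,z$. Then $w$ and $w'$ go to different zones, each at distance $L$ from the Steiner node, and $d_T(w,w')=2L$.

## 5 Broader Impact

NJ is widely used in biology, and its trees are often read as evidence of ancestry. Theorem 2 shows that a small systematic bias can make it report two long lineages where there is one. UNJ limits this failure at essentially no extra cost. These are worst-case statements. We ran no experiments, and we do not claim that UNJ is better on typical data.

## A Proofs

### A.1 Two Tools

The first tool is a form of the averaging argument in [10].

**Lemma 4.** *Let $s\ge0$. Split the clusters into sets $S,S'$, each of size at least two, and let $\bar s$ be the mean of $s$ on $S\times S'$. Then $\max G[s]\ge-2\bar s$.*

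*Proof.* Assume $k=|S|\le m/2$, and let $s_0$ be the mean of $s$ over pairs in $S$. The mean score of these pairs is $\big((m-2k)s_0-2(m-k)\bar s\big)/(m-2)\ge-2\bar s$. ∎

The second is the stopping time argument of John and Nirenberg [9].

**Lemma 5.** *Let the states of a terminating Markov chain carry real labels. Suppose that each step lowers the label by at most $J>0$. Suppose also that, from every state, the probability that the label ever falls by $J$ or more is at most $q$. Then the probability that it ever falls by $2jJ$ or more is at most $q^j$.*

*Proof.* When the fall first reaches $J$, it is less than $2J$. Restart there and use induction on $j$. ∎

The *descent* from a cluster repeatedly passes from $U=A\cup B$ to $A$ with probability $\lambda$, and otherwise to $B$. The descent from $C$ ends at a point with law $\mu_C$.

### A.2 Proofs on the Line

*Proof of Lemma 2.* By scaling, it suffices to prove a constant bound for one absolute slack $\eta\le1$, which we choose at the end.

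Let $W$ be large and put $\Lambda=16W$. The constants in $O(\cdot)$, and the positive constants written $\kappa$, are absolute and independent of $W$. The symbol $o(1)$ denotes a quantity that tends to zero as $W\to\infty$, uniformly over all processes and steps. Every statement below has a mirror image, which we use freely.

Put $p_C(u)=\mathbb P(x_C\le u)$. Then $s_v=L_v+R_v$, where
$$L_v(C,C')=\int_{-\infty}^vp_Cp_{C'},\qquad R_v(C,C')=\int_v^\infty(1-p_C)(1-p_{C'}).$$
At each step define $\ell$ and $r$ by $\max L_\ell=\max R_r=\Lambda$, with maxima over distinct present clusters. The *core* is $[\ell,r]$. Overlaps are bilinear in the measures, so $\ell$ never decreases and $r$ never increases.

If $r-\ell<2W$, then $s_\ell\le2\Lambda+2W$ for all pairs, and there is nothing more to prove. The other steps form an initial segment of the process, and we consider only those.

Define the truncated tails
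$$\tau_v^-(C)=\mathbb E\min\{(v-x_C)_+,W\},\qquad \tau_v^+(C)=\mathbb E\min\{(x_C-v)_+,W\}.$$
Say that $C$ is *left of $v$* if $\tau^+_v(C)\le1$, and *right of $v$* if $\tau^-_v(C)\le1$. We prove the following by induction on the step.

> **(∗)** For every $v$ in the core, the joined clusters are both left of $v$ or both right of $v$.

Assume (∗) for all previous joins. Let $I=[\ell',r']$ be the core at the previous step, or the present core if this is the first step. It contains the present core and lies in all earlier ones. Hence every cluster formed so far is left or right of each $v\in I$. Let $\pi$ be the nearest point projection onto $I$.

**Step 1: Clusters have exponential tails in $I$.** For a previous join $U=A\cup B$, let $\alpha_U$ be the smallest $v\in I$ such that $A$ and $B$ are both left of $v$. If there is none, put $\alpha_U=r'$. Both clusters are left of $\alpha_U$ unless $\alpha_U=r'$. By (∗) and continuity, both are right of $\alpha_U$ unless $\alpha_U=\ell'$. For a singleton, let $\alpha$ be its projection.

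If $x$ has law $\mu_A$, $\mu_B$ or $\mu_U$, Markov's inequality gives
$$\mathbb P(\pi x\ge\alpha_U+a)\le1/a,\qquad \mathbb P(\pi x\le\alpha_U-a)\le1/a\qquad(0<a\le W).\tag{1}$$
Using $a=3$ for both $U$ and $A$ shows that $|\alpha_A-\alpha_U|<6$. The same holds for $B$.

Suppose the descent from $U$ reaches a cluster with $\alpha\le\alpha_U-6$. By (1) with $a=2$, it then ends with $\pi x\le\alpha_U-4$ with conditional probability at least $1/2$. By (1) with $a=4$, it reaches such a cluster with probability at most $1/2$. Lemma 5 and its mirror image give
$$\mathbb P(\pi x_C\le\alpha_C-a),\ \mathbb P(\pi x_C\ge\alpha_C+a)\le2^{1-a/12}\qquad(a\ge0).\tag{2}$$

**Step 2: Large overlap requires large mass.** Put $g_u(C)=\mathbb E\,2^{-(\min\{x_C,r'\}-u)_+/24}$. As part of the induction, we show that distinct present clusters satisfy
$$\min\{L_u(C,C'),\Lambda\}\le400\Lambda\,g_u(C)g_u(C')\qquad(u<r').\tag{3}$$
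At the first step, $L_u(C,C')>0$ forces both factors $g_u$ to equal one, so (3) holds.

At a later step, first let $u\le\ell'$. Before the previous join we had $L_u\le\Lambda$, so (3) held without the minimum. That inequality is bilinear and survives the join. Lowering $r'$ only increases $g_u$. So (3) holds for $u\le\ell'$.

We extend it to $\ell'<u<r'$ in increments of $24$. With $a=(\alpha_C-u)_+$, (1) and (2) give
$$g_u(C)\ge\tfrac12\,2^{-(a+2)/24},\qquad p_C(u)\le2^{1-a/12}\le10\,g_u(C)^2.$$
If both factors in (3) are at least $1/20$, then (3) is trivial. Otherwise, say $g_u(C)<1/20$. Then
$$g_{u-24}(C)\le\tfrac12\big(g_u(C)+p_C(u)\big)\le\tfrac34g_u(C).$$
We also have $L_u\le L_{u-24}+24p_C(u)p_{C'}(u)$ and $p(u)\le g_u$. Hence the left side of (3) is at most $(300\Lambda+24)g_u(C)g_u(C')$. This proves (3).

From now on, fix $v$ in the present core and write $\tau^\pm=\tau_v^\pm$. We have
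$$g_{v-2W}(C)\le p_C(v-W)+2^{-W/24},\qquad L_{v-W}\le L_{v-2W}+Wp_C(v-W)p_{C'}(v-W).$$
So (3) implies
$$\min\{L_{v-W}(C,C'),\Lambda\}\le O(W)\,p_C(v-W)p_{C'}(v-W)+o(1).\tag{4}$$
Adding the integral over $[v-W,v]$ gives
$$\min\{L_v(C,C'),\Lambda\}\le O(1)\int_{v-W}^vp_Cp_{C'}+o(1)\le O(\tau^-(C))+o(1).\tag{5}$$
In particular, $L_v(C,\cdot)=O(1)$ if $C$ is right of $v$, and $R_v(C,\cdot)=O(1)$ if $C$ is left of $v$.

**Step 3: Joined clusters reach comparable depths.** Call $C$ *left-deep* if $L_v(C,C')\ge2W$ for some other present $C'$. Define *right-deep* symmetrically. By (4), a left-deep cluster satisfies
$$p_C(v-W)\ge\kappa.\tag{6}$$

Let $S$ consist of the $k$ clusters left of $v$, and let $S'$ consist of the other $k'=m-k$. By (5), the $N$ left-deep clusters lie in $S$, and the $N'$ right-deep clusters lie in $S'$. Since $v$ is in the core, $N,N'\ge2$. Write $G=G[s_v]$ and $G^*=\max G$. Overlaps between $S$ and $S'$ are $O(1)$, so Lemma 4 gives $G^*\ge-O(1)$.

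Let $M=\max L_v\ge16W$. Each member of a pair attaining $M$ has $\sigma\le(N-1)M+(k-N)M/8+O(m)$. Therefore
$$G^*\ge M\,\frac{m-2N-(k-N)/4}{m-2}-O(1).\tag{7}$$

We claim that the present join $(A,B)$ satisfies
$$\int_{v-W}^vp_Ap_B\ge\kappa_0\big(\tau^-(A)+\tau^-(B)\big)-K_2\tag{8}$$
for absolute constants $0<\kappa_0\le1/4$ and $K_2\ge1$. This is clear if $A,B$ are equal point masses or are both right of $v$. Otherwise $R_v(A,B)=O(1)$ and $G(A,B)\ge G^*-1$. There are two cases.

*Case 1: $N-1\le(m-2)/4$.* Then (7) gives $L_v(A,B)\ge4W-O(1)\ge\tau^-(A)+\tau^-(B)$.

*Case 2: $N-1>(m-2)/4$.* By (6), $\sigma(A)\ge\kappa(m-2)\tau^-(A)$, and likewise for $B$. Since $G(A,B)\ge-O(1)$, we get $L_v(A,B)\ge\kappa(\tau^-(A)+\tau^-(B))-O(1)$.

As $\tau^-(A)+\tau^-(B)\le\Lambda$, (5) gives (8) in both cases. The point $v$ lies in all earlier cores, so (8) also holds for every previous join.

**Step 4: Deep clusters have little mass near $v$.** We show that a left-deep cluster $C$ satisfies
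$$p_C(v-\sqrt W)=1-o(1),\qquad \tau^+(C)=o(1).\tag{9}$$
The first part adapts the self-improvement argument for $A_\infty$ weights [3].

Put $\zeta_C=\min\{(v-x_C)_+,W\}+2K_2$ and $z_C=\mathbb E\zeta_C$. For each previous join $U=A\cup B$, (8) implies
$$\mathbb E\min\{\zeta_A,\zeta_B\}\ge\kappa_0(z_A+z_B).$$
In particular, $z_A,z_B\ge\kappa_0z_U$.

Let $\theta=\kappa_0z_U/2$. We have $\min\{\zeta_A,\zeta_B\}\le\theta+\zeta_A\mathbf 1_{\zeta_B\ge\theta}$, so independence gives $\mathbb P(\zeta_B\ge\theta)\ge\kappa_0/2$. The same holds for $A$, and hence for $U$.

Suppose the descent from $U$ reaches a cluster with $z\le\kappa_0^2z_U/8$. By Markov's inequality, it then ends with $\zeta\ge\theta$ with conditional probability at most $\kappa_0/4$. So it avoids all such clusters with probability at least $\kappa_0/4$.

Apply Lemma 5 with labels $\ln z$, $J=\ln(8/\kappa_0^2)$ and $q=1-\kappa_0/4$. It shows that $\mathbb P(\zeta_C\le az_C)\to0$ as $a\to0$, at an absolute rate. A left-deep cluster has $z_C\ge\kappa W$ by (6). The first part of (9) follows.

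For the second part, note that $I$ contains $[v,v+W]$ or $[v-W,v]$.

- If it contains $[v,v+W]$, then (2) and (6) give $\alpha_C\le v+O(1)$. For $0\le a\le W$, the probability $\mathbb P(x_C>v+a)$ is then both $O(2^{-a/12})$ and $o(1)$. Its integral $\tau^+(C)$ is $o(1)$.
- If it contains $[v-W,v]$, then $\alpha_C\le v-W+O(1)$. So $\tau^+(C)=O(W2^{-W/12})=o(1)$.

**Step 5: The inductive step.** Suppose that (∗) fails at $v$ for the present join. After renaming, $A$ is left but not right of $v$, and $B$ is right but not left of $v$. In particular $G(A,B)\ge G^*-\eta$. By (5), $s_v(A,B)=O(1)$, so $G^*\le O(1)$. By (8) and its mirror image, $\tau^\pm(A)$ and $\tau^\pm(B)$ are all $O(1)$.

We first show that the split is almost even. Since $k\ge N$, (7) gives
$$k'-N\le m-2N-(k-N)/4\le o(1)\,m.$$
Symmetrically, $k-N'\le o(1)\,m$. Together with $N\le k$ and $N'\le k'$, this shows that each of $N,N',k,k'$ equals $(\frac12+o(1))m$.

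By (5) and (9), a left-deep and a right-deep cluster have overlap $o(1)$. The remaining pairs in $S\times S'$ form an $o(1)$ fraction and have overlap $O(1)$. Lemma 4 gives
$$G^*\ge-o(1).\tag{10}$$

We now bound $G(A,B)$ from above. By (6) and (9), there is a function $\rho:[v-W,v]\to[\kappa,\frac12]$, equal to $\frac12-o(1)$ on $[v-\sqrt W,v]$, such that
$$\sum_{C'\ne C}p_{C'}(u)\ge(m-2)\rho(u)\quad\text{for every present }C.$$
Consequently
$$G[L_v](A,B)\le L_{v-W}(A,B)+\int_{v-W}^v(1-2\rho)p_Ap_B-\kappa\int_{v-W}^v(p_A+p_B-2p_Ap_B).$$
The first term is $o(1)$ by (4), because $p_A(v-W)$ and $p_B(v-W)$ are $O(1/W)$. For the second term, $\int_{v-W}^v p_A=O(1)$, while $p_B\le1/\sqrt W$ to the left of $v-\sqrt W$ and $1-2\rho=o(1)$ to the right of it. So it is also $o(1)$.

Let $\tilde x$ be the projection of $x$ onto $[v-W,v+W]$. Adding the mirror estimate gives
$$G(A,B)\le o(1)-\kappa\int_{v-W}^{v+W}(p_A+p_B-2p_Ap_B)=o(1)-\kappa E,\qquad E=\mathbb E|\tilde x_A-\tilde x_B|.$$
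Put $b=\mathbb E\tilde x_B$. Jensen's inequality gives $\mathbb E|\tilde x_A-b|\le E$, and hence $\mathbb E|\tilde x_B-b|\le2E$. If $b\ge v$, then $E\ge\tau^-(A)>1$. If $b<v$, then $2E\ge\tau^+(B)>1$.

Together with (10), this gives $\eta\ge\kappa/2-o(1)$. Fix $\eta\le\kappa/4$ and take $W$ to be a sufficiently large absolute constant. We obtain a contradiction, which proves (∗).

**Conclusion.** For a join $U=A\cup B$, define $\alpha=\alpha_U$ as in Step 1, using the core of that join. Let $C$ be another present cluster. If $\alpha=\ell$, then $L_\alpha(A,C)\le\Lambda$ by the definition of $\ell$. Otherwise $A$ is right of $\alpha$, and the same bound follows from (5). The same argument applies to $R_\alpha$ and to $B$. So both overlaps at $\alpha$ are at most $2\Lambda$. ∎

### A.3 From Trees to the Line

*Proof of Lemma 1.* For any $v\in T_0$ we can write $D(C,C')=h_C+h_{C'}-2s(C,C')$ with $|s-s_v|\le\varepsilon/2$. Since $m\ge4$, we have $|G[s]-G[s_v]|\le2\varepsilon$. Thus every join maximizes $G[s_v]$ to within $4\varepsilon$.

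**Opening a vertex.** An interior vertex $u$ of $T_0$ becomes *open* when a cluster first has leaves in two of its three branches. Just before that join, each cluster lies in one branch. The joined pair lies in different branches, so its score $G[s_u]$ is at most $0$.

Choose a branch that contains $k\le m/3$ clusters at that moment, and call it the *light* branch of $u$. If $k\ge2$, let $M$ be the largest overlap $s_u$ within it. A pair attaining $M$ has score at least $M(m-2k)/(m-2)\ge M/3$. Hence $M\le12\varepsilon$.

Let $Y$ be the set of leaves in the light branch. By bilinearity, distinct clusters present at this or any later step satisfy
$$\mathbb E\big[(x_C,x_{C'})_u;\ x_C,x_{C'}\in Y\big]\le12\varepsilon\,\mu_C(Y)\mu_{C'}(Y).\tag{11}$$

**Choosing a path.** Fix the join $(A,B)$. Just after it, all interior vertices of the subtree spanned by $A\cup B$ are open. Let $\Omega$ be the connected component of open vertices containing them. Choose $u_0\in\Omega$ whose light branch has the most leaves.

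Walk from $u_0$ in each of its two other directions. On reaching $u\in\Omega$, the branch of $u$ containing $u_0$ has more leaves than the light branch of $u_0$. It is therefore not light, and we leave $u$ through its other non-light branch. Stop at the first vertex outside $\Omega$.

This gives a path $\Pi$. Each end of $\Pi$ is a leaf or a vertex that is not open. At each of its other vertices, the branch leaving $\Pi$ is light.

Let $\pi$ be the projection onto $\Pi$. The *fibre* of a vertex of $\Pi$ is the set of leaves whose path to $\Pi$ first meets it there. Put $\omega(x,y)=(x,y)_u$ if $x$ and $y$ lie in the fibre of the same vertex $u$, and $\omega(x,y)=0$ otherwise. For $v\in\Pi$ we have $(x,y)_v=(\pi x,\pi y)_v+\omega(x,y)$. Taking expectations, we write
$$s_v=s_v^\Pi+\omega.$$

Consider any step up to the fixed join. Call a fibre *sealed* if its vertex is interior in $T_0$ and not yet open. A cluster that meets a sealed fibre lies inside it. Summing (11) over fibres shows that $\omega(C,C')\le12\varepsilon$, unless $C$ and $C'$ lie in the same sealed fibre.

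**The projected process.** We claim that the projected measures, up to and including the fixed join, form a line process with slack $52\varepsilon$.

Let $(A',B')$ be one of these joins. If the two clusters share a sealed fibre, they project to equal point masses. Otherwise $G[\omega](A',B')\le12\varepsilon$, so
$$G[s_v^\Pi](A',B')\ge\max G[s_v]-16\varepsilon\qquad\text{for all }v\in\Pi.$$
We compare this with an arbitrary pair $(C,C')$, using whichever $v$ is convenient.

*Case 1: Neither $C$ nor $C'$ shares a sealed fibre with another cluster.* Then $G[\omega](C,C')\ge-36\varepsilon$. Hence $G[s_v^\Pi](C,C')\le\max G[s_v]+36\varepsilon$.

*Case 2: One of them lies in the sealed fibre of $u$, which contains $k\ge2$ clusters.* Take $v=u$. If $k\ge m-1$, then $s_u^\Pi$ vanishes on all pairs, and all projected scores are equal. If $k\le m-2$, then $s_u$ vanishes between the fibre and its complement. Lemma 4 gives $\max G[s_u]\ge0\ge G[s_u^\Pi](C,C')$.

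This proves the claim. Lemma 2 now gives $v$ with $s_v^\Pi(A,C),s_v^\Pi(B,C)\le52K_1\varepsilon$ for all other $C$. We may take $v\in\Pi$, since moving it into $\Pi$ only lowers overlaps.

Each leaf of $A\cup B$ is adjacent to $\Omega$. So none lies in the fibre of an end of $\Pi$ that is interior in $T_0$. By (11), $\omega(A,C),\omega(B,C)\le12\varepsilon$. Take $K_0=52K_1+12$. ∎

### A.4 Distortion Proofs

*Proof of Lemma 3.* We have $e(A,B)=0$ because $w_A+w_B=D(A,B)$. Put $\Delta_C=D(A,C)-D(B,C)$ and $\xi_C=\Delta_C-\sum_{C'}\nu_{C'}\Delta_{C'}$. Lines 3 and 4 of Algorithm 1 give
$$D(A,C)-w_A-D(U,C)=(1-\lambda)\xi_C,\qquad D(B,C)-w_B-D(U,C)=-\lambda\xi_C.$$
These are the stated identities.

Take $v$ from Lemma 1. Up to a term independent of $C$, the number $\Delta_C$ is within $2\varepsilon$ of $2s_v(B,C)-2s_v(A,C)$. So $\Delta_C$ varies by at most $4(K_0+1)\varepsilon$. ∎

*Proof of Theorem 1.* **Maximum error.** Follow the clusters of $x$ and $y$ until they are joined to each other or are two of the last three clusters. At that time their error is zero.

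By Lemma 3, each earlier join involving one of them changes the error by at most $4(K_0+1)\varepsilon$ times the weight of its partner. There are fewer than $n$ joins, which proves part 1. In UNJ, the partner of $A$ has weight $1-|A|/|U|\le\ln(|U|/|A|)$. These weights sum to at most $\ln n$ for each of $x$ and $y$, which proves part 2.

**Least squares.** For UNJ, each $\mu_C$ is uniform on $C$. Gascuel [4] showed that UNJ returns the least squares weights for its tree. We include a proof.

Lemma 3 gives $|A|e(A,C)+|B|e(B,C)=|U|e(U,C)$. So $e(C,C')$ is the mean of $e(x,y)$ on $C\times C'$. Put $Z(C)=\sum_{x\in C,\,y\notin C}e(x,y)$. This vanishes for the last three clusters, and Lemma 3 gives $Z(A)=|A|Z(U)/|U|$. Hence $Z$ vanishes on all clusters, and these are the normal equations.

For part 3, it therefore suffices to find some real weighting of $T$ with mean square error $O(\varepsilon^2)$.

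**A good weighting.** Let $U_1,U_2,U_3$ be the last three clusters, with indices modulo three. For $x\in U_i$ put $F(x)=\mathbb E\,t(x,x_{U_{i+1}})$. Define $\psi(x,y)=t(x,y)-F(x)-F(y)$.

Let $C=A\cup B\subseteq U_i$ and $C'$ be present at the same time. Take $v$ from Lemma 1 for the join that formed $C$. For $x,x'\in C$, and $z$ uniform in $U_{i+1}$,
$$\psi(x,y)-\psi(x',y)=2(x',y)_v-2(x,y)_v+2\,\mathbb E_z\big[(x,z)_v-(x',z)_v\big].$$
Both $C'$ and $U_{i+1}$ are unions of other clusters present at that join. Let $x$ be uniform in $A$, $B$ or $C$, let $x'$ be uniform in $C$, and let $y,y'$ be uniform in $C'$, all independent. The displayed difference has mean absolute value at most $8K_0\varepsilon$. The same argument applies in the second variable, and it is trivial for a singleton. Therefore
$$\mathbb E|\psi(x,y)-\psi(x',y')|\le16K_0\varepsilon.\tag{12}$$

Run a chain on pairs $(C,C')$ that replaces the more recently formed cluster by one of its two parts, with probability proportional to size. Each resulting pair was again present at a common time. Label a pair by the mean of $\psi$ on it.

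The labels form a martingale. By (12), its increments are at most $16K_0\varepsilon$, and so is its expected absolute total change from any state. Doob's maximal inequality lets us apply Lemma 5 to both signs, with $J=32K_0\varepsilon$ and $q=1/2$. Thus $\psi$ has variance $O(\varepsilon^2)$ on $C\times C'$.

The blocks $A\times B$, one for each join, and the three blocks $U_i\times U_j$ partition the pairs of points. Let $\bar\psi$ be the blockwise mean of $\psi$. Then $F(x)+F(y)+\bar\psi(x,y)$ approximates $d$ with mean square error $O(\varepsilon^2)$.

It remains to realize this function on $T$. Choose $\beta_1,\beta_2,\beta_3$ such that $\beta_i+\beta_j$ is the value of $\bar\psi$ on $U_i\times U_j$. Root $T$ at its last Steiner node. Give a leaf $x\in U_i$ the signed depth $F(x)+\beta_i$, and give a node $A\cup B\subseteq U_i$ the depth $\beta_i-\frac12\bar\psi|_{A\times B}$. These depths define the required weights. ∎

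*Proof of Proposition 1.* Root $T$ at a leaf $x_0$ and let $h$ be the signed depth. If $u'$ is the lowest common ancestor of leaves $x,y$, possibly equal, then $|h(u')-(x,y)_{x_0}|\le3\eta/2$. In particular, $h(u')\ge-3\eta/2$.

If $u$ is an interior proper ancestor of $u'$, choose a leaf $z$ below the other child of $u$. In $T_0$ we have $(x,y)_{x_0}\ge\min\{(x,z)_{x_0},(y,z)_{x_0}\}$. Hence $h(u')\ge h(u)-3\eta$.

Replace the depth of each node by the maximum of $h$ on its path to the root. This makes all weights nonnegative and raises each depth by at most $3\eta$. So distances change by at most $6\eta$. ∎

*Proof of Corollary 1.* The first statement follows from Gromov's theorem, Theorem 1 and Proposition 1. For the second, the reweighted output is within $\eta=O(\varepsilon\log n)$ of $t$. If the middle path of a quartet is longer than $2\eta$, then the smallest of its three pair sums in $t$ remains strictly smallest in the output. ∎

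### A.5 Hyperbolic Plane Proofs

*Proof of Theorem 2.* Let $\gamma=5/3$. In the upper half-plane, take
$$a_i=(\gamma^i,Y^{-2}),\qquad b_i=(-\gamma^i,Y^{-2})\qquad(1\le i\le q),\qquad z=(0,Y).$$
For NJ, use one copy of each $a_i$ and $b_i$. For UNJ, use one copy when $i=1$ and $2^{i-2}$ copies when $i\ge2$. Call these points *active*, and let $P$ be their number. Add $n-P$ copies of $z$.

Take $q$ maximal subject to $n-P-2\ge200P$. Then $q=\Theta(n)$ for NJ and $q=\Theta(\log n)$ for UNJ. All comparisons that we use are strict, so the copies can afterwards be moved slightly apart.

Fix $n$ and let $Y\to\infty$. Identify active points with their horizontal coordinates. For active $x\ne x'$, the distance formula gives
$$d(z,x)=3\ln Y+o(1),\qquad (x,x')_z=\ln Y-\ln|x-x'|+o(1).$$
Moreover,
$$\tfrac25\max\{|x|,|x'|\}\le|x-x'|\le2\max\{|x|,|x'|\}.\tag{13}$$
Take a path starting at $z$. Let each active $x$ branch off at depth $\ln Y-\ln|x|$ and end at depth $3\ln Y$. This tree is within $2\ln(5/2)+o(1)<2$ of $d$, so the metric is $2$-additive.

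**The first joins.** The algorithm maximizes $G[s]$, where $s(C,C')=\mathbb E(x_C,x_{C'})_z$ is computed from $d$. Copies of $z$ have zero overlap with everything. As long as none has been joined, $\sigma(C)/(m-2)\le\frac1{200}\max s$. So the largest score is at least $0.99\max s$.

Hence no copy of $z$ is joined while two active clusters remain. Also, copies of the same active point are joined first. Indeed, they have overlap $3\ln Y+o(1)$, while all other overlaps are at most $\ln Y+O(1)$. From now on, treat each set of active copies as a single point.

**The later joins.** Let $A_i=\{a_1,\dots,a_i\}$ and $B_i=\{b_1,\dots,b_i\}$. We show by induction that stage $i$ consists of the joins $(A_i,a_{i+1})$ and $(B_i,b_{i+1})$, in either order. Call these pairs *intended*.

Both algorithms use $\lambda=1/2$ on intended pairs. So $x_{A_i}$ has the law of $\gamma^{\,i-\min\{J,i-1\}}$, where $\mathbb P(J=j)=2^{-j-1}$ for $j\ge0$. In particular,
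$$\mathbb E\,x_{A_i}\ge\tfrac57\gamma^i,\qquad \mathbb E\ln x_{A_i}\ge(i-1)\ln\gamma.\tag{14}$$

During stage $i$, put $f(C,C')=\mathbb E\ln|x_C-x_{C'}|-i\ln\gamma$ for active clusters. Then $s=\text{const}-f+o(1)$. There are three kinds of pairs.

- An intended pair has $f\le\ln(\frac53-\frac57)<0$, by (14) and Jensen's inequality.
- Any other pair with the same sign has $f\ge\ln(\gamma^2-\gamma)=\ln\frac{10}9$.
- A pair with opposite signs has $f\ge\ln2-\ln\gamma=\ln\frac65$, by (14) and the AM–GM inequality.

Thus every unintended pair has $f>1/10$.

It remains to control $\sigma$. If $j$ is the largest index in $C$, put $y_C=(j-i)\ln\gamma\ge0$. By (13) and (14), $|f(C,C')-\max\{y_C,y_{C'}\}|\le2$. Let $(Z,Z')$ be unintended, with $f_0=f(Z,Z')$. For any active $C$,
$$\sigma(C)-\sigma(Z)\le P(y_Z+4)+o(1)\le P(f_0+6)+o(1),$$
and the same bound holds with $Z'$ in place of $Z$. The score of an intended pair therefore exceeds that of $(Z,Z')$ by at least
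$$f_0-\frac{f_0+6}{100}-o(1)>0.$$
This completes the induction.

**The error.** The set $A_q$ is a cluster, so an edge of $T$ separates all the $a_i$ from all the $b_j$. For every real weighting,
$$d_T(a_i,b_l)+d_T(a_k,b_j)-d_T(a_i,b_j)-d_T(a_k,b_l)=0.$$
On the other hand, $d(a_i,b_j)=4\ln Y+2\max\{i,j\}\ln\gamma+O(1)$. For $i,j\le q/3$ and $k,l\ge2q/3$, the same expression in $d$ is at least $\frac23q\ln\gamma-O(1)$.

So the four absolute errors sum to $\Omega(q)$, which proves part 2. Averaging over these quadruples shows that the total absolute error is $\Omega(q^3)$. For NJ we have $q=\Theta(n)$, which proves part 1. ∎
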